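\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Identifying the Annotation Process\\
in Positive and Unlabeled Data by Comparing Two Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Learning from Positive and Unlabeled data (LePU), the data reveal only the
product of the class posterior and the probability that a positive example is
annotated. Shajarisales, Spirtes and Zhang model these factors by a sigmoidal
and a psychometric function. Their main theorem, argued by Fourier analysis,
says that the product determines all the parameters. We give a short proof
that uses only limits along lines and the fact that two numbers are determined
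by their sum and product. The theorem as printed fails on a set of measure
zero, which we describe exactly. We prove it at every other parameter value
and in every dimension, including dimension one, which had been left open.
\end{abstract}

\section{Introduction}

If a species is seldom reported in some region, is it rare there, or merely
hard to find? Sightings tell us how likely it is to be both present and
recorded, and they do not separate the two effects. The same ambiguity arises
whenever an expert annotates some positive examples and leaves everything else
unlabeled. To learn the classifier, we must recover two functions from their
product.

\citet{ssz} proposed to do this with the Psychometric Model (PsychM), in which
the expert has a guessing rate and a lapse rate. Their main result, Theorem~2
of their paper, is that PsychM is identifiable. They also treat the Sigmoidal
Product Model (SPM), in which both rates are zero.

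In this work we prove the identifiability of PsychM in three short steps. The
decay rate of the observed function gives the weight vector of the classifier.
If two solutions also share the intercept of the classifier, they coincide. If
they do not, three logistic curves multiply to a constant, and one term from
each tail shows that the classifier and the expert have the same weight vector
up to sign.

The published statement needs a correction, since it can fail in this last
situation and always fails for a constant classifier.
Section~\ref{sec:ident} gives counterexamples and lists all the exceptions.
The result we prove is therefore the strongest true form of the theorem. It
contains the generic identifiability that \citet{ssz} set out to establish.

\section{Related Work}

Let $X\in\mathbb R^n$ be the features of an example and $y\in\{0,1\}$ its
class, and let $l\in\{0,1\}$ indicate whether it is annotated. This
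formulation goes back to \citet{elkan}, as does the following assumption.

\begin{assumption}[No false positives]
Only positive examples are annotated: $p(y=1\mid l=1)=1$.
\end{assumption}

Write $s(x)=p(l=1\mid y=1,X=x)$ for the selection function and
$t(x)=p(y=1\mid X=x)$ for the classifier. The observable function is then
\[
h(x):=p(l=1\mid X=x)=s(x)\,t(x).
\]
Elkan and Noto take $s$ to be constant. When $s$ and $t$ are both sigmoidal we
obtain SPM, also called double logistic or zero-inflated logistic regression.
Its identifiability up to exchanging the factors appears in \citet{ssz} and in
\citet[Theorem~1]{furmanczyk}. \citet[Proposition~5.1]{tomo} prove it for any
support containing an open set, and point out that the two weight vectors must
not both vanish. These results do not allow a guessing rate.

For PsychM the only earlier argument we know is that of \citet{ssz}. It
differentiates $\log h$ twice, checks integrability, and takes a Fourier
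transform in one coordinate. It then averages along a line in the remaining
coordinates, which requires $n\ge2$, and distinguishes cases according to
which weight vectors are proportional. We keep two of its ideas: the weight
vector of $t$ can be read from the growth of $\log h$, and the two rates from
the asymptotes of $s$. They are proved afresh in Steps 1 and 2 below.
Lemma~\ref{lem:ramps} replaces the rest.

Comparing dominant tail terms is a classical route to identifiability
\citep{teicher}, and the original proof for SPM uses it too.
Lemma~\ref{lem:ramps} could also be deduced, by logarithmic differentiation,
from the linear independence of sigmoidal units \citep{sussmann}. Results of
that kind are often proved by locating complex poles
\citep{fefferman,vlacic}. We need neither linear independence nor poles,
because with only three factors the first correction term at each end of the
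line is enough.

\section{Modeling the Annotation Process}

\subsection{Two Classes of Models}

Let $\sigma(z)=(1+e^{-z})^{-1}$, $u(x)=\alpha^Tx+\beta$ and $v(x)=a^Tx+b$,
where $\alpha,a\in\mathbb R^n$ and $\beta,b\in\mathbb R$. Both models of
\citet{ssz} have the form
\[
h=st,\qquad s=\gamma+(1-\gamma-\lambda)\sigma(u),\qquad t=\sigma(v),
\]
with guessing rate $\gamma$ and lapse rate $\lambda$. The SPM family
$\mathbf\Sigma$ has $\gamma=\lambda=0$. The PsychM family $\mathbf\Psi$, as in
their theorem, consists of the parameters
$\theta=(\alpha,\beta,\gamma,\lambda,a,b)$ with
\[
\alpha\ne0,\qquad \gamma>0,\qquad \lambda\ge0,\qquad \gamma+\lambda<1.
\]
Primes always refer to a second parameter in the same family. When $X$ has
support $\mathbb R^n$, continuity shows that two parameters give the same law
of $l$ given $X$ exactly when $h=h'$ on all of $\mathbb R^n$.

\subsection{Identifiability}\label{sec:ident}

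We begin with SPM. The result is known, and we include a short proof so that
both models are covered.

\begin{theorem}[Identifiability of SPM]\label{thm:spm}
Let $X$ have support $\mathbb R^n$, $n\ge1$. If two members of $\mathbf\Sigma$
satisfy $h=h'$ and $(\alpha,a)\ne(0,0)$, then $(u',v')=(u,v)$ or
$(u',v')=(v,u)$.
\end{theorem}

The condition on $(\alpha,a)$ is necessary, since otherwise $h$ determines
only the number $\sigma(\beta)\sigma(b)$.

Call $\theta\in\mathbf\Psi$ \emph{identifiable} if no other
$\theta'\in\mathbf\Psi$ has $h'=h$. Theorem~2 of \citet{ssz} asserts that
every $\theta\in\mathbf\Psi$ is identifiable when $n\ge2$. In any dimension,
however,
\begin{align*}
\bigl(\tfrac14+\tfrac12\sigma(x_1)\bigr)\,\sigma(0)
 &=\bigl(\tfrac16+\tfrac13\sigma(x_1)\bigr)\,\sigma(\log3),\\
\bigl(\tfrac14+\tfrac12\sigma(x_1)\bigr)\,\sigma(x_1+\log2)
 &=\bigl(\tfrac12+\tfrac14\sigma(x_1+\log2)\bigr)\,\sigma(x_1).
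\end{align*}
Both sides of the first identity equal $\frac18+\frac14\sigma(x_1)$. Both
sides of the second equal $\frac{z(1+3z)}{2(1+z)(1+2z)}$ with $z=e^{x_1}$. The
correct statement is as follows.

\begin{theorem}[Identifiability of PsychM]\label{thm:psychm}
Let $X$ have support $\mathbb R^n$, $n\ge1$, and let $\theta\in\mathbf\Psi$.
\begin{enumerate}[label=(\roman*)]
\item If $a\notin\{0,\alpha,-\alpha\}$, then $\theta$ is identifiable.
\item More precisely, $\theta$ fails to be identifiable if and only if one of
the following holds:
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=3em]
\item $a=0$;
\item $a=\alpha$, $b\ne\beta$ and $\gamma e^{b-\beta}\le1$;
\item $a=-\alpha$, $b\ne-\beta$ and $(1-\lambda)e^{b+\beta}\le1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Notice that the competing parameter $\theta'$ ranges over all of
$\mathbf\Psi$. Part (i) excludes only three subspaces of codimension $n$, so
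it already gives identifiability almost everywhere. Both theorems are proved
in the supplementary material, without appeal to any of the cited results.

\section{Conclusion and Discussions}

We determined which PsychM parameters are identifiable by comparing tails
along lines through the origin. The exceptions do not harm the intended use of
the model. \citet{ssz} postulate that the selection function is smoother than
the classifier. If this is read as $\|\alpha\|<\|a\|$ in some norm, then
Theorem~\ref{thm:psychm}(i) applies and their conclusion holds.

Both theorems remain true when the support of $X$ merely contains a nonempty
open set. Indeed $h$ and $h'$ are real analytic, so agreement on such a set
implies agreement everywhere. We do not treat discrete features, which
\citet{tomo} study for SPM.

\appendix
\section{Supplementary Material}

Throughout, \emph{on the line through $x$} means that we evaluate functions at
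$\tau x$ and regard them as functions of $\tau\in\mathbb R$. The two proofs
are independent of each other.

\subsection{Proof of Theorem~\ref{thm:spm}}

\begin{proof}
Fix $x$ with $(\alpha^Tx,a^Tx)\ne(0,0)$ and work on the line through $x$.
Recall that $\sigma(z)\sim e^z$ as $z\to-\infty$, and note that affine
functions $f,g$ with $e^f\sim e^g$ at one end of the line are equal. The
limits of $h$ at the two ends distinguish the following cases from one another
and from the case of two zero slopes. Hence $(u,v)$ and $(u',v')$ fall in the
same case.
\begin{enumerate}[label=(\roman*)]
\item \emph{The slopes have the same sign} (limits $0$ and $1$). At the end
where $h\to0$ we have $e^{u+v}\sim h\sim e^{u'+v'}$, so $u+v=u'+v'$. Since
$1/h=1+e^{-u}+e^{-v}+e^{-u-v}$, the pairs $\{e^{-u},e^{-v}\}$ and
$\{e^{-u'},e^{-v'}\}$ have the same product and the same sum.
\item \emph{The slopes have opposite signs} (limits $0$ and $0$). Then
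$h\sim e^u$ at one end and $h\sim e^v$ at the other, and likewise for $u',v'$.
\item \emph{Exactly one slope is zero} (limits $0$ and a number in $(0,1)$).
The nonzero limit is the constant factor of $h$, and dividing by it gives the
other factor.
\end{enumerate}
In each case $\{u(x),v(x)\}=\{u'(x),v'(x)\}$. The polynomial $(u-u')(u-v')$
thus vanishes on a dense subset of $\mathbb R^n$, so $u=u'$ or $u=v'$
identically. Cancelling $\sigma(u)$ from $h=h'$ matches the remaining factors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:psychm}}

A \emph{ramp of rate $r>0$} is a function
\[
\varphi(\tau)=C\,\frac{1+Ae^{r\tau}}{1+Be^{r\tau}},
\qquad A,B,C>0,\quad A\ne B.
\]
A ramp is not constant. Its reciprocal is a ramp of the same rate, and so is
its reflection
\begin{equation}\label{eq:reflect}
\varphi(-\tau)=\frac{CA}{B}\cdot\frac{1+A^{-1}e^{r\tau}}{1+B^{-1}e^{r\tau}}.
\end{equation}

\begin{lemma}\label{lem:ramps}
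If the product of three ramps is constant, then their rates are equal.
\end{lemma}

\begin{proof}
Let $r$ be the smallest rate, and let $J\subseteq\{1,2,3\}$ index the ramps of
rate $r$. As $\tau\to-\infty$,
\[
\frac{\varphi_1\varphi_2\varphi_3}{C_1C_2C_3}
=1+\sum_{j\in J}(A_j-B_j)\,e^{r\tau}+o(e^{r\tau}).
\]
The coefficient of $e^{r\tau}$ must vanish. The same applies to the reflected
ramps \eqref{eq:reflect}, so
\[
\sum_{j\in J}A_j=\sum_{j\in J}B_j,\qquad
\sum_{j\in J}\frac1{A_j}=\sum_{j\in J}\frac1{B_j}.
\]
Since $A_j\ne B_j$, we cannot have $|J|=1$. Suppose $|J|=2$, say $J=\{1,2\}$.
Dividing the first equation by the second gives $A_1A_2=B_1B_2$. Having the
same sum and product, the pairs $\{A_1,A_2\}$ and $\{B_1,B_2\}$ coincide. Then
$\varphi_1\varphi_2$ is constant, hence so is $\varphi_3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psychm}(i)]
Let $\theta,\theta'\in\mathbf\Psi$ satisfy $h=h'$.

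\smallskip\noindent
\emph{Step 1: $a=a'$.} Both $\log s$ and $\log\sigma(z)-\min(z,0)$ are
bounded, so for every $x$,
\[
\lim_{\tau\to\infty}\tau^{-1}\log h(\tau x)=\min(a^Tx,0).
\]
Subtracting the same limit for $-x$ recovers $a^Tx$ from $h$.

\smallskip\noindent
\emph{Step 2: if $b=b'$, then $\theta=\theta'$.} In this case $t=t'$, so
$s=s'$. The function $s$ determines $\gamma=\inf s$ and $1-\lambda=\sup s$,
and then $u$, because $\sigma$ is injective.

\smallskip\noindent
\emph{Step 3: if $b\ne b'$ and $a\ne0$, then $a=\pm\alpha$.} We have
\begin{equation}\label{eq:three}
s\cdot\frac1{s'}\cdot\frac t{t'}=1,\qquad\text{where}\quad
s=\gamma\,\frac{1+\frac{1-\lambda}{\gamma}e^{u}}{1+e^{u}},\quad
\frac t{t'}=e^{b-b'}\,\frac{1+e^{b'}e^{a^Tx}}{1+e^{b}e^{a^Tx}}.
\end{equation}
Take any $x$ outside the hyperplanes orthogonal to $\alpha$, $\alpha'$ and
$a$. On the line through $x$, the three factors are ramps of rates
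$|\alpha^Tx|$, $|{\alpha'}^Tx|$ and $|a^Tx|$ (use \eqref{eq:reflect} for a
negative slope). By Lemma~\ref{lem:ramps}, $(a-\alpha)^Tx=0$ or
$(a+\alpha)^Tx=0$. Finitely many hyperplanes cannot cover $\mathbb R^n$, so
$a=\pm\alpha$.

\smallskip
Thus $a\notin\{0,\pm\alpha\}$ forces $b=b'$, and hence $\theta=\theta'$.
\end{proof}

It remains to sort the parameters with $a\in\{0,\pm\alpha\}$.

\begin{proof}[Proof of Theorem~\ref{thm:psychm}(ii)]
If $a=0$, replace $b$ by any $b'>b$ and multiply both $\gamma$ and $1-\lambda$
by $\sigma(b)/\sigma(b')<1$. This gives another member of $\mathbf\Psi$ with
the same $h$.

Now let $a=\pm\alpha$. Put $(c,\kappa,\rho)=(\beta,\gamma,1-\lambda)$ if
$a=\alpha$, and $(c,\kappa,\rho)=(-\beta,1-\lambda,\gamma)$ if $a=-\alpha$.
With $w=a^Tx+c$ we have $s=(\kappa+\rho e^w)/(1+e^w)$ in both cases, and (E2)
and (E3) both read
\begin{equation}\label{eq:exception}
b\ne c\quad\text{and}\quad\kappa e^{b-c}\le1.
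\end{equation}

Suppose first that some $\theta'\ne\theta$ has $h'=h$. By Steps 1 and 2,
$a'=a$ and $b'\ne b$. Take $x$ as in Step 3, scaled so that $a^Tx=1$. All
three ramps then have rate $1$. With $z=e^\tau$, write
\[
s=\kappa\,\frac{1+Az}{1+e^cz},\qquad s'=C'\,\frac{1+A'z}{1+B'z},
\qquad\text{where } A=\frac{\rho e^c}{\kappa}\ne e^c.
\]
The constants in \eqref{eq:three} cancel, as we see by letting $z\to0$. This
leaves the polynomial identity
\[
(1+Az)(1+B'z)(1+e^{b'}z)=(1+e^cz)(1+A'z)(1+e^bz).
\]
Comparing roots, $A=e^b$ or $A=A'$. If $A=e^b$, then $b\ne c$ and
$\kappa e^{b-c}=\rho\le1$. If $A=A'$, cancelling this factor gives
$b'\in\{c,b\}$, so $b'=c\ne b$. Then $s'=st/t'$ tends to $\kappa e^{b-c}$ as
$z\to0$, and $s'\le1$. In either case \eqref{eq:exception} holds.

Conversely, assume \eqref{eq:exception} and put $k=\kappa e^{b-c}\in(0,1]$.
Since $\kappa e^v=ke^w$,
\[
h=\frac{\kappa+\rho e^w}{1+e^w}\,\sigma(v)
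 =\frac{k+\rho e^v}{1+e^v}\,\sigma(w).
\]
If $k\ne\rho$, the last expression is the member of $\mathbf\Psi$ with
$\gamma'=\min(k,\rho)$, $1-\lambda'=\max(k,\rho)$,
$u'=\operatorname{sign}(\rho-k)\,v$ and $v'=w$. It differs from $\theta$
because $b'=c\ne b$. If $k=\rho$, then $h=\rho\,\sigma(w)$. We obtain the same
$h$ on replacing $\kappa$ by any $\tilde\kappa$ strictly between $\kappa$ and
$\rho$, and $b$ by $c+\log(\rho/\tilde\kappa)$. So $\theta$ is not
identifiable.
\end{proof}

\end{document}
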